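# A Sharp Worst-Case Degree Threshold for Normalized Principal Component Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized principal component clustering (NPCC) detects communities from the leading eigenvectors of a column-normalized regularized Laplacian. Qing and Wang (2020) proposed it and left its consistency open. We study NPCC with exact k-means under the degree-corrected stochastic blockmodel, with a fixed positive nonsingular mixing matrix, balanced communities, and minimum expected degree much larger than $\log n$. Let $\bar d$ and $\Delta$ be the average and maximum degree parameters. With the default regularizer, NPCC is consistent if $\Delta\le c\bar d^{3}$. This condition is sharp up to a constant factor. For every $\epsilon>0$ and $\log^2n\ll\bar d\ll n^{1/5}$, we construct two-community models with $\Delta=O(\bar d^{3})$ in which the error rate is at least $1/2-\epsilon$. These models satisfy all four assumptions that Qing and Wang use for their unnormalized method. For a general regularizer $\tau$ we obtain matching bounds of order $\bar d(\bar d+\tau^2)$, under corresponding restrictions on $\tau$ and $\bar d$. Taking $\tau$ to be a suitable degree-weighted quantile of the observed degrees removes the restriction on $\Delta$.

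**Keywords:** community detection; degree-corrected stochastic blockmodel; column normalization; regularized Laplacian; lower bound

**MSC:** 62H30; 05C80

## 1 Introduction

Community detection asks for a partition of a network into groups of nodes with similar connection patterns. Its standard model is the stochastic blockmodel (Holland et al., 1983). Since degrees in real networks vary widely, Karrer and Newman (2011) gave each node its own degree parameter. The resulting degree-corrected stochastic blockmodel (DCSBM) is the usual setting for the analysis of spectral methods.

These methods differ mainly in how they normalize. Jin (2015) and Lei and Rinaldo (2015) normalize the rows of the adjacency eigenvector matrix. Chaudhuri et al. (2012) and Qin and Rohe (2013) use a regularized Laplacian, which Ke and Wang (2022) analyze under severe degree heterogeneity. Ali and Couillet (2018) and Park and Hao (2026) study normalization by powers of the degrees. In these Laplacian-type matrices, the weight of a node is a function of its own degree, which concentrates once the expected degrees are much larger than $\log n$.

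Qing and Wang (2020) introduced principal component clustering (PCC) and its normalized version NPCC. The latter rescales each column of the regularized Laplacian to unit length, so the weight of a node also depends on the degrees of its neighbors. They showed that NPCC is exact at the population level, and observed numerically that it is accurate and insensitive to the regularizer $\tau$. They left open both an error bound and its dependence on $\tau$, and attributed the difficulty to the lack of a Weyl inequality for asymmetric matrices. We know of no later error bound or counterexample for NPCC.

This paper makes three contributions. All concern a fixed positive nonsingular mixing matrix, balanced communities, and a minimum degree parameter $\delta\gg\log n$.

1. NPCC has error rate $O(\log n/\delta)$ whenever $\Delta\le c\,\bar d(\bar d+\tau^2)$ and each community has a fixed share of the total degree on nodes of degree at least of order $\tau$ (Theorem 3). For the default $\tau$, the condition is $\Delta\le c\bar d^3$.
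2. This condition is sharp up to a constant factor when $\bar d\gg\log^2n$ and $\bar d(\bar d+\tau^2)\ll\sqrt{n\bar d}$ (Theorem 6). Beyond it there are two-community models in which NPCC is essentially no better than guessing. Hence the consistency theorem for PCC has no analogue for NPCC under the same assumptions, and NPCC can be very sensitive to $\tau$.
3. A data-driven choice of $\tau$ gives consistency with no condition on $\Delta$ (Corollary 4). It needs only a lower bound on the communities' shares of the total degree.

Failures of spectral clustering were previously known at bounded average degree (Abbe et al., 2018) and in semirandom models (Bhaskara et al., 2024). Our example is an ordinary DCSBM, and its minimum degree can be a power of $n$. All degrees concentrate, but the column norms do not.

Section 2 reviews the model and the algorithm. Section 3 gives the error bound, Section 4 gives the lower bound, and Section 5 concludes. The main proofs are in the Appendix.

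## 2 Problem Formulation and Review of NPCC

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X'$ for the transpose, and $X_{HL}$ for the submatrix with rows in $H$ and columns in $L$. Positive constants $c,C$ may change from line to line.

### 2.1 The degree-corrected stochastic blockmodel

There are $K\ge2$ communities $V^{(1)},\dots,V^{(K)}$. Node $i$ has label $g_i$, and $Z\in\{0,1\}^{n\times K}$ is the membership matrix. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$\Omega_{ij}=\theta_i\theta_jP_{g_ig_j},\qquad 0<\theta_i\le1.$$
The matrix $P$ is fixed, symmetric and nonsingular, with entries in $[p_0,1]$ for some $p_0>0$.

Define the degree parameters $d_i=\theta_i\|\theta\|_1$, with minimum $\delta$, average $\bar d$ and maximum $\Delta\le n$. The observed degree $\hat d_i$ has mean between $p_0d_i-1$ and $d_i$. Put $\pi_i=d_i/(n\bar d)$ and $\pi(V)=\sum_{i\in V}\pi_i$. Then
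$$\Omega_{ij}=d_i\pi_jP_{g_ig_j},\qquad d_i\pi_i\le1,\qquad \sum_i\pi_i/d_i=1/\bar d.$$
The *Hamming error rate* of a clustering is the fraction of mislabeled nodes, minimized over permutations of the labels.

### 2.2 The algorithm of NPCC

Let $D_\tau=\operatorname{diag}(\hat d_i+\tau)$, where $\tau\ge0$. The default $\tau$ is the observed average degree. NPCC has three steps.

1. Scale each column of $D_\tau^{-1/2}AD_\tau^{-1/2}$ to unit length, obtaining $N$.
2. Take the $K$ eigenvalues $\lambda_k$ of $N$ of largest magnitude, with unit right eigenvectors $v_k$. Scale each row of $[\lambda_1v_1,\dots,\lambda_Kv_K]$ to unit length, obtaining $\check X^*$.
3. Apply k-means with $K$ clusters to the rows of $\check X^*$.

Throughout, k-means means a global minimizer. A zero row in step 2 is replaced by any unit vector.

Qing and Wang showed that $N$ has real eigenvalues. We use the following explicit form of this fact.

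**Lemma 1.** *Suppose there are no isolated nodes. Define $G=\operatorname{diag}(G_j)$ and $S$ by*
$$G_j^2=(\hat d_j+\tau)\sum_i\frac{A_{ij}}{\hat d_i+\tau},\qquad S=G^{-1/2}AG^{-1/2}.$$
*Then $N=(GD_\tau^{-1})^{1/2}S(GD_\tau^{-1})^{-1/2}$. If $\phi_k$ are the leading eigenvectors of $S$, then row $i$ of $\check X^*$ is the normalization of*
$$\Big(\frac{\lambda_k\phi_k(i)}{\nu_k}\Big)_{k\le K},\qquad\text{where}\quad \nu_k^2=\sum_i\frac{G_i}{\hat d_i+\tau}\,\phi_k(i)^2.\tag{2.1}$$

This follows by substitution, since the $j$th column norm in step 1 is $G_j/(\hat d_j+\tau)$. For repeated eigenvalues we take the $\phi_k$ orthogonal.

## 3 Consistency of NPCC

Fix $a\in(0,1)$. We make two assumptions.

**(B1)** $\delta/\log n\to\infty$, and every community has at least $an$ nodes.

**(B2)** $\pi\{i\in V^{(k)}:d_i\ge a\tau\}\ge a$ for every $k$.

If the masses $\pi(V^{(k)})$ are bounded below, (B2) holds with a suitable $a$ for all $\tau=O(\bar d)$. Set
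$$h=\sum_j\frac{\pi_j}{d_j+\tau},\qquad R=h^{-1/2},\qquad \chi=\delta(\delta+\tau)h,\qquad\gamma=\frac{p_0}{16}.$$
Since $(\delta+\tau)/(d_j+\tau)\ge\delta/d_j$, we have
$$h\le1/\bar d,\qquad(\delta+\tau)h\ge\delta/\bar d,\qquad\chi\ge\delta^2/\bar d.\tag{3.1}$$
Our condition on the maximum degree is
$$\Delta\le c_0\,\bar d(\bar d+\tau^2)\,e^{\gamma\chi}.\tag{3.2}$$
It holds in particular when $\Delta\le c_0\bar d(\bar d+\tau^2)$.

### 3.1 Analysis of the column norms

Let $\varepsilon=50\log n/(p_0\delta)$. Split the nodes into *light* nodes $L=\{i:d_i<\varepsilon\bar d\}$ and *heavy* nodes $H=L^c$, so that $\pi(L)\le\varepsilon$. Put
$$u_i=d_i/G_i,\qquad U=\operatorname{diag}(u_i),\qquad\mathscr D=\operatorname{diag}(d_i),$$
$$T=\mathscr D^{-1}AU=(\mathscr DU)^{-1/2}S(\mathscr DU)^{1/2}.$$
The weights $u_i$ of light nodes need not concentrate. The next lemma bounds their total effect.

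**Lemma 2.** *Assume (B1), let $c_0\le1$, and put $\eta=\sqrt{c_0}+\sqrt\varepsilon$. With probability $1-o(n^{-3})$, for all $\tau$ satisfying (B2) and (3.2):*

1. *$u_i\asymp R\sqrt{d_i/(d_i+\tau)}$ for every $i\in H$;*
2. *every column sum of $T_{\cdot L}$ is at most $C\varepsilon R$;*
3. *every row sum of $T_{\cdot L}$ is at most $C\eta R$.*

*The constants depend only on $P$ and $a$.*

### 3.2 Bound on the Hamming error rate

**Theorem 3.** *There are $c_0,C>0$, depending only on $P$ and $a$, with the following property. Under (B1), with probability $1-o(n^{-3})$, NPCC has Hamming error rate at most $C\log n/\delta$ simultaneously for all $\tau$ satisfying (B2) and (3.2).*

The simultaneity allows $\tau$ to depend on the data. For $0<\alpha<1$, define
$$\hat\tau_\alpha=\min\Big\{t:\sum_{i:\hat d_i\le t}\hat d_i\ge\alpha\sum_i\hat d_i\Big\}.$$

**Corollary 4.** *Assume (B1), and that each community carries at least a fraction $a$ of the total expected degree. With probability $1-o(n^{-3})$, NPCC has Hamming error rate $O(\log n/\delta)$ in each of the following cases:*

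1. *$\tau$ is the default and $\Delta\le c\max(\bar d^3,\delta^6)$, for a small $c=c(P,a)>0$;*
2. *$\tau=\hat\tau_\alpha$ for a fixed $\alpha\in(0,a)$, with no condition on $\Delta$.*

## 4 A Matching Lower Bound

### 4.1 The hub model

Let $K=2$, let $n$ be even, and let
$$P=\begin{pmatrix}p&q\\q&p\end{pmatrix},\qquad p\ne q,\quad p,q\in(0,1],\qquad\rho=\frac{|p-q|}{p+q}<1.$$
Fix $\kappa\in(0,1)$ and a large constant $C_*\ge1$. Take any sequences $d$, $\Delta$ and $\tau_n\ge0$ with
$$d/\log^2n\to\infty,\qquad C_*\,d(d+\tau_n^2)\le\Delta\le\sqrt{nd}.\tag{4.1}$$

There are $m=2\lceil nd/(2\Delta)\rceil$ *hubs*, with $d_i=\Delta$. The other $n-m$ nodes are *light*, with $d_i=\delta=\sqrt{\kappa d}$. In this section and its proofs, $H$ and $L$ denote these two classes. Half of each class belongs to each community. We have $m=o(n)$ and $d\le\bar d\sim d$, so $\theta_i=d_i/\sqrt{n\bar d}\le1$ defines a DCSBM with these degree parameters.

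The model satisfies (B1), and it satisfies (B2) with $a=1/3$ for every $\tau\le\Delta$. It also satisfies the four assumptions of Qing and Wang.

- (A1) requires $\log n\cdot\theta_{\max}\|\theta\|_1/\|\theta\|^4\to0$. Here this quantity is asymptotic to $\log n/\Delta$.
- (A2) requires separated eigenvalues for a rescaled mixing matrix, which here is $P/2$.
- (A3) requires the restrictions of $\theta$ to the communities to have comparable norms. Here they are equal.
- (A4) requires $\theta_{\min}\|\theta\|_3^3/\theta_{\max}^2\ge\log n$. The left side is at least $m\theta_{\min}\theta_{\max}\sim\delta$.

The network is connected with probability tending to one. Indeed, the hubs contain an Erdős–Rényi graph of expected degree of order $\Delta\gg\log n$, and every light node has a hub neighbor.

### 4.2 Spectral analysis of $N$

Call a light node *pure* if all its neighbors are hubs, and let $I$ be the set of pure nodes. A light node has at most about $\kappa$ light neighbors on average, so most light nodes are pure when $\kappa$ is small.

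The following heuristic explains the threshold. The column of a pure node has a very small norm, so normalization inflates it. The pure nodes span no edges, and together with the hubs they form a bipartite graph. In $S$ this graph has eigenvalues of order $\pm\Delta^{1/4}$, while the hub–hub block has norm of order $\sqrt{\delta(\delta+\tau)}$. The bipartite part dominates once $\Delta\gg\delta^2(\delta+\tau)^2\asymp d(d+\tau^2)$. Its negative eigenvalue then displaces the informative one.

**Lemma 5.** *Let $C_*$ be large enough in terms of $P$ and $\kappa$. With probability $1-o(1)$, we have $|I^c|\le\kappa n$, and the following statements hold uniformly in $\tau\in[0,\tau_n]$.*

1. *The two leading eigenvalues of $N$ are $\lambda_+>0>\lambda_-$, both of order $\Delta^{1/4}$ in magnitude.*
2. *For suitable signs of the eigenvectors, there is $z\in\mathbb R^2$ with $\sum_{i\in I}\|\check X_i^*-z\|^2=o(m)$. Moreover, for at least $m/2$ hubs $j$, the coordinate of $\check X^*_j-z$ belonging to $\lambda_-$ is at most $-1/2$.*

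When $p>q$, the population matrix of Qing and Wang has no negative eigenvalue (see their Lemma 6). The two leading eigenvalues of the sample and population matrices therefore do not even have the same signs.

### 4.3 Lower bound on the Hamming error rate

**Theorem 6.** *Fix $\epsilon\in(0,1/2)$ and put $\kappa=\epsilon/65$. There is $C_*=C_*(P,\epsilon)$ such that, in every hub model satisfying (4.1), the following holds with probability $1-o(1)$. For all $\tau\in[0,\tau_n]$, NPCC returns a cluster with at most $\epsilon n$ nodes, and its Hamming error rate is at least $1/2-\epsilon$.*

**The default regularizer.** Take $\tau_n=2d$, $\Delta=5C_*d^3$ and $\log^2n\ll d\ll n^{1/5}$. With probability tending to one, the default $\tau$ is at most $\tau_n$. Since $\delta\asymp\sqrt d$, both $\bar d^3$ and $\delta^6$ in Corollary 4 are sharp up to constants. For instance, NPCC fails in a model with
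$$\delta\asymp n^{1/12},\qquad\bar d\asymp n^{1/6},\qquad\Delta\asymp n^{1/2}.$$

**Sensitivity to $\tau$.** Fix a hub model with $\Delta\ge2C_*d^2$. NPCC fails for all $\tau\le c\sqrt{\Delta/\bar d}$ by Theorem 6. In the same model it is consistent for all $C\sqrt{\Delta/\bar d}\le\tau\le\Delta$ by Theorem 3.

**NPCC+.** This variant of Qing and Wang adds a third eigenvector when $1-|\lambda_3/\lambda_2|$ is below a threshold. For any fixed threshold below $1-\rho$ and large enough $C_*$, (A.7) below shows that it adds none. Theorem 6 then applies to NPCC+ too.

## 5 Discussion

In the regime studied here, the worst-case threshold for NPCC is $\Delta\asymp\bar d(\bar d+\tau^2)$. The obstruction is that a typical column norm can be far below its root mean square. The regularizer $\hat\tau_\alpha$ removes this obstruction.

The threshold is a worst case over degree sequences, and many models above it remain consistent, as the factor $e^{\gamma\chi}$ in (3.2) shows. We do not claim that the rate $\log n/\delta$ is optimal. Our lower bound does not cover variants that always use three or more eigenvectors, or that order the eigenvalues by value instead of magnitude. Mixing matrices that vary with $n$ or have zero entries are also not treated.

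## Appendix

### A.1 Tools

"With high probability" (whp) means with probability $1-O(n^{-10})$. We take unions over at most $O(n^3)$ such events.

**(T1)** Let $Y$ be a sum of independent $[0,1]$-valued variables with $\mathbb EY\ge p_0x-1$. Since $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, we have $\mathbb P(Y<p_0x/4)\le2e^{-p_0x/4}$.

**(T2)** (Finner, 1992.) Let $f_j\ge0$ be functions of independent variables, with each variable entering at most two of the functions. Then $\mathbb E\prod f_j\le\prod(\mathbb Ef_j^2)^{1/2}$. Chernoff's method gives the following consequence (see Gavinsky et al., 2015). If $Y$ is a sum of such functions with values in $[0,1]$, and $M\ge\max(\mathbb EY,\log n)$, then $|Y-\mathbb EY|\le C\sqrt{M\log n}$ whp.

**(T3)** (Matrix Bernstein inequality; Tropp, 2012.) Let $X_l$ be independent centered matrices of size at most $n\times n$ with $\|X_l\|\le b$. Let $v$ bound the norms of $\sum\mathbb EX_lX_l'$ and $\sum\mathbb EX_l'X_l$. Then $\|\sum X_l\|\le C(\sqrt{v\log n}+b\log n)$ whp.

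We also use the Schur test: $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum. By (B1) and (T2), we may assume that $\hat d_i=(1+o(1))\mathbb E\hat d_i\asymp d_i$ uniformly in $i$.

### A.2 Proof of Lemma 2

By (B2), $\tau\le\Delta/a\le n/a$. Within each of the intervals $[0,1],[1,2],[2,4],\dots$, the quantities $u_i$ and $R$ vary by bounded factors. It therefore suffices to treat one permitted $\tau$ in each of $O(\log n)$ intervals. Fix such a $\tau$, and put
$$s_j=\sum_i\frac{A_{ij}}{d_i+\tau},\qquad x_j=d_j(\delta+\tau)h\ge\chi.$$
Degree concentration gives $u_j\asymp d_j/\sqrt{(d_j+\tau)s_j}$.

The variable $(\delta+\tau)s_j$ is a sum of independent $[0,1]$-valued variables, with mean in $[p_0x_j-1,x_j]$. Call $j$ *deficient* if $s_j<p_0d_jh/4$. By (T1),
$$\mathbb P(j\text{ is deficient})\le2e^{-p_0x_j/4}.\tag{A.1}$$
Thus whp every deficient node has $x_j<\varepsilon\delta$. Every nondeficient node has $u_j\le CR$.

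**Part 1.** For $j\in H$, (3.1) gives $x_j\ge\varepsilon\delta$. By (A.1) and (T2), $s_j\asymp d_jh$ whp, which proves the claim.

**Part 2.** For $j\in L$, the column sum is $u_jr_j$, where $r_j=\sum_iA_{ij}/d_i$. The variable $\delta r_j$ has mean at most $\delta d_j/\bar d\le\varepsilon\delta$, so $r_j\le C\varepsilon$ whp. This settles nondeficient $j$. For deficient $j$, use $r_j\le s_j(\delta+\tau)/\delta$ to obtain
$$u_jr_j\le C\sqrt{d_js_j}\,\frac{\delta+\tau}{\delta}\le CR\,\frac{x_j}{\delta}\le C\varepsilon R.$$

**Part 3.** Fix a row $i$. Whp, node $i$ has at most $C\varepsilon d_i$ light neighbors, so the nondeficient ones contribute at most $C\varepsilon R$. For $j\in L$, define
$$W_j=\mathbf 1\{j\text{ is deficient}\}\,\frac{\sqrt h\,d_j}{\sqrt{(d_j+\tau)\max(s_j,d_j/\Delta)}}.$$
We have $s_j\ge\hat d_j/(\Delta+\tau)\ge cd_j/\Delta$, so deficient nodes satisfy $u_j\le CRW_j$. It remains to bound $d_i^{-1}\sum_{j\in L}A_{ij}W_j$.

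Let $X_j=(\delta/d_i)A_{ij}W_j$. If $A_{ij}=1$, then $s_j\ge1/(d_i+\tau)$, and hence
$$W_j\le\sqrt{hd_j(d_i+\tau)}\le\sqrt{x_jd_i/\delta}.$$
Thus $0\le X_j\le\sqrt{x_j}$. The variable $W_j$ is a nonincreasing function of the edges at $j$, so $\mathbb EX_j\le\delta\pi_j\mathbb EW_j$.

Each edge enters at most two of the $X_j$. By (T2) and $e^{2X}\le1+2Xe^{2X}$,
$$\mathbb E\exp\Big(\sum_{j\in L}X_j\Big)\le e^{\delta Q},\qquad Q=\sum_{j\in L}\pi_je^{2\sqrt{x_j}}\,\mathbb EW_j.$$
By Markov's inequality, whp
$$d_i^{-1}\sum_{j\in L}A_{ij}W_j\le Q+10\log n/\delta.\tag{A.2}$$

To bound $Q$, order the nodes so that $d_1\le\dots\le d_n$. Put $F_j=\pi_1+\dots+\pi_j$ and $y_j=d_jF_j$. Since $F_j\le d_j/\bar d$, we have $y_j\ge\bar dF_j^2$.

By (T1), except with probability $2e^{-p_0y_j/4}$, node $j$ has at least $p_0y_j/4$ neighbors among $1,\dots,j-1$. In that case $s_j\ge p_0y_j/(4(d_j+\tau))$, and so
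$$W_j\le C\sqrt{hd_j/F_j}\le C\sqrt{\varepsilon/F_j}.$$
In all cases,
$$W_j^2\le\frac{\Delta hd_j}{d_j+\tau}\le\Delta\min\Big(\frac{x_j}{\tau^2},\frac1{\bar d}\Big)\le\frac{2\Delta(1+x_j)}{\bar d+\tau^2}.$$
The probability of an intersection is at most the geometric mean of the two probabilities. Combining these bounds with (A.1) gives
$$\mathbb EW_j\le Ce^{-4\gamma x_j}\sqrt{\frac{\varepsilon}{F_j}}+Ce^{-2\gamma(x_j+y_j)}\sqrt{\frac{\Delta(1+x_j)}{\bar d+\tau^2}}.$$

For decreasing $f$ we have $\sum_j\pi_jf(F_j)\le\int_0^1f$. Also, $e^{2\sqrt x}\sqrt{1+x}\le Ce^{\gamma x}$. Therefore
$$Q\le C\sqrt\varepsilon\int_0^1\frac{dw}{\sqrt w}+Ce^{-\gamma\chi}\sqrt{\frac{\Delta}{\bar d+\tau^2}}\int_0^1e^{-2\gamma\bar dw^2}dw
\le C\sqrt\varepsilon+Ce^{-\gamma\chi}\sqrt{\frac{\Delta}{\bar d(\bar d+\tau^2)}}.$$
By (3.2), this is at most $C\eta$. Together with (A.2), this proves part 3. ∎

### A.3 Proof of Theorem 3

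We work on the event of Lemma 2. By (T3), whp we also have
$$\|\mathscr D^{-1/2}(A-\Omega)\mathscr D^{-1/2}\|\le C\sqrt\varepsilon,\qquad
\|\mathscr D^{-1}(A-\Omega)_{\cdot H}\mathscr D_H^{-1/2}\|\le C\sqrt{\varepsilon/\bar d}.\tag{A.3}$$
For the first bound, take $v=1/\bar d$ and $b=1/\delta$. For the second, take $v=1/(\delta\bar d)$ and $b=1/(\delta\sqrt{\varepsilon\bar d})$. In each case the diagonal of $\Omega$ contributes at most $b$. Neither event depends on $\tau$.

**Step 1: the leading eigenspace.** Let $S^0$ equal $G^{-1/2}\Omega G^{-1/2}$ on $H\times H$ and zero elsewhere. Set
$$w_k=\sum_{i\in H\cap V^{(k)}}\pi_iu_i,\qquad\Gamma_{ik}=\sqrt{\pi_iu_i/w_k}\;\mathbf 1\{i\in H\cap V^{(k)}\},\qquad M=\operatorname{diag}(\sqrt{w_k}).$$
Then $\Gamma$ has orthonormal columns and $S^0=\Gamma MPM\Gamma'$.

On $H^*=\{i\in H:d_i\ge a\tau\}$ we have $u_i\asymp R$, and $\pi(H^*\cap V^{(k)})\ge a-\varepsilon$. Thus $w_k\asymp R$, and $S^0$ has exactly $K$ nonzero eigenvalues, all of magnitude $\asymp R$.

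We bound the three blocks of $S-S^0$.

- By (A.3) and $u_i\le CR$ on $H$, $\|(S-S^0)_{HH}\|\le C\sqrt\varepsilon R$.
- The matrix $S_{LL}$ is similar to $T_{LL}$, so $\|S_{LL}\|\le C\varepsilon R$.
- The matrix $S_{HL}S_{LH}$ is similar to $T_{HL}T_{LH}$, whose row sums are at most $C\eta R\cdot CR$. So $\|S_{HL}\|\le C\sqrt\eta R$.

Hence $\|S-S^0\|\le C\sqrt\eta R$. Choose $c_0$ small. Let $\Lambda$ and $\Phi$ contain the $K$ leading eigenvalues and orthonormal eigenvectors of $S$. Weyl's inequality gives $|\lambda_k|\asymp R$. From
$$(\mathrm{Id}-\Gamma\Gamma')\Phi\Lambda=(\mathrm{Id}-\Gamma\Gamma')(S-S^0)\Phi$$
we obtain $\|(\mathrm{Id}-\Gamma\Gamma')\Phi\|\le C\sqrt\eta$. In particular, the singular values of $\Gamma'\Phi$ lie in $[1/2,1]$.

**Step 2: the rows, including those of light nodes.** Let $\Xi=\operatorname{diag}(\pi_iu_i)^{-1/2}\Phi$, so that $T\Xi=\Xi\Lambda$. Splitting the columns of $T$ gives
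$$\Xi\Lambda=ZB_0+\mathscr D^{-1}(A-\Omega)_{\cdot H}U_H\Xi_H+T_{\cdot L}\Xi_L,\qquad B_0=PM\Gamma'\Phi.$$
The singular values of $B_0$ are of order $\sqrt R$, so the first term has norm at most $C\sqrt{nR}$.

Since $\mathscr D_H^{1/2}U_H\Xi_H=\sqrt{n\bar d}\,U_H^{1/2}\Phi_H$, the second term has norm at most $C\sqrt{\varepsilon nR}$ by (A.3). The Schur test and Lemma 2 give $\|T_{\cdot L}\|\le C\sqrt\varepsilon R$, so the third term has norm at most $C\sqrt\varepsilon\|\Xi\Lambda\|$. As $\varepsilon\to0$, it follows that
$$\|\Xi\|\le C\sqrt{n/R},\qquad\|\Xi\Lambda-ZB_0\|_F\le C\sqrt{\varepsilon nR}.\tag{A.4}$$

**Step 3: the scale factors in (2.1).** The light nodes contribute to $\nu_k^2$ the amount
$$\sum_{i\in L}\pi_i\frac{d_i}{\hat d_i+\tau}\,\Xi_{ik}^2\le C\,\frac\varepsilon n\,\|\Xi\|^2\le\frac{C\varepsilon}R.$$
For heavy nodes, $G_i/(\hat d_i+\tau)\asymp R^{-1}\sqrt{d_i/(d_i+\tau)}$. This is at most $C/R$ on $H$ and at least $c/R$ on $H^*$.

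The columns of $\Gamma$ have disjoint supports, and each has norm at least $c$ on $H^*$. Hence $\phi_k$ has norm at least $c/2-C\sqrt\eta$ on $H^*$. For small $c_0$, we conclude that $\nu_k\asymp R^{-1/2}$.

**Step 4: k-means.** Let $B_1=R^{-1}B_0\operatorname{diag}(\nu_k)^{-1}$. Its singular values are of order one. Its rows therefore have norms of order one, and its normalized rows are at mutual distance at least some constant $c_1>0$. Let $X^*$ be the row normalization of $ZB_1$.

By Lemma 1, $\check X^*$ is the row normalization of $R^{-1}\Xi\Lambda\operatorname{diag}(\nu_k)^{-1}$. Using (A.4) and
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|},$$
we get $\|\check X^*-X^*\|_F^2\le C\varepsilon n$.

We finish with the usual argument (Lei and Rinaldo, 2015). By optimality, the matrix of fitted centers is within $2\|\check X^*-X^*\|_F$ of $X^*$. So all but $C\varepsilon n$ nodes have their fitted center within $c_1/3$ of their row of $X^*$. By (B1), every community contains such a node. The $K$ fitted centers thus correspond bijectively to the communities, and all these nodes are labeled correctly. ∎

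### A.4 Proof of Corollary 4

In both cases we apply Theorem 3 with a smaller constant $a'$ in place of $a$.

For the default, $\tau\asymp\bar d$. We have $\pi(V^{(k)})\ge c$ and $\pi\{d_i<a'\tau\}\le a'\tau/\bar d$, which gives (B2). By (3.1),
$$\bar d^3e^{\gamma\chi}\ge\bar d^3e^{\gamma\delta^2/\bar d}\ge c\max(\bar d^3,\delta^6),$$
which gives (3.2).

Now let $\tau=\hat\tau_\alpha$. Nodes with $\hat d_i<\tau$ carry less than a fraction $\alpha$ of the observed total degree. Each community carries at least $a-o(1)$. Since $\hat d_i\asymp d_i$, (B2) follows. Also $\pi\{d_i\le C\tau\}\ge c$, so $h\ge c/\tau$ and $\chi\ge c\delta$. Thus $e^{\gamma\chi}\gg n\ge\Delta$, and (3.2) holds. ∎

### A.5 Proof of Lemma 5

Constants here may depend on $P$ and $\kappa$, but not on $C_*$. Put
$$t=\delta+\tau,\qquad r=\Delta/\delta,\qquad\omega=\sqrt{\delta t/\Delta},\qquad\zeta=\sqrt{\log n/r}.$$
From (4.1) and $m\asymp n\delta^2/\Delta$, we obtain
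$$\delta t\le\sqrt{2\Delta/C_*},\qquad\omega\le C\Delta^{-1/4}\le C/\delta,\qquad\zeta^2n\asymp m\log n/\delta=o(m).\tag{A.5}$$

**Step 1: counts.** For a light node $i$, let $e_i$ and $k_i$ be its numbers of hub and light neighbors. Let $J=L\setminus I$. By (T2) and (T3), we may assume the following.

- Each hub has degree $\Delta_0(1+O(\zeta))$, has $\Delta_1(1+O(\zeta))$ hub neighbors, and has $\asymp r$ light neighbors. Here $\Delta_0,\Delta_1\asymp\Delta$ are the common means.
- Each light node has $k_i\le C\log n$. Both $e_i$ and $\hat d_i$ equal $\delta_0+O(\sqrt{\delta\log n})$, where $\delta_0=\mathbb Ee_i\asymp\delta$.
- Each community contains $(e^{-\kappa(p+q)/2}+o(1))n/2$ pure nodes. In particular, $|I^c|\le\kappa n$.
- $\|(A-\Omega)_{HL}\|\le C\sqrt{r\log n}=o(\sqrt\Delta)$.

We need one further fact. Let $f_i=f(e_i,k_i)$ for a fixed function $f$ with values in $[0,C]$. Each edge enters at most two terms of $\sum_{i\in L}A_{ij}f_i$. The mean of this sum is $O(r)$, and by symmetry it is the same number $\mu_f$ for all hubs $j$. So (T2) gives
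$$\sum_{i\in L}A_{ij}f_i=\mu_f+O(\zeta r)\quad\text{for all }j\in H.\tag{A.6}$$
We use (A.6) for two functions that depend on $\tau$, first for $\tau$ on a grid of mesh $1/n$. Moving $\tau$ by $1/n$ changes each $G_i$ by a factor $1+O(1/n)=1+O(\zeta)$. The conclusions of Step 2 therefore extend to all $\tau\le\tau_n$.

**Step 2: the normalizers.** Apply (A.6) to $f_i=\mathbf 1\{e_i\ge\delta_0/2\}\,t/(\hat d_i+\tau)$. For a common number $G_H$, every hub then satisfies
$$G_j=G_H(1+O(\zeta)),\qquad G_H\asymp\sqrt{\Delta(1+r/t)}\asymp\sqrt\Delta/\omega.$$

For light nodes, define
$$\tilde G_i^2=k_i+e_i\,\frac{\hat d_i+\tau}{\Delta_0+\tau}.$$
If $i\in I$, then $G_i=\tilde G_i(1+O(\zeta))=G_I(1+o(1))$, for a common number $G_I\asymp\omega$. If $i\in J$, then $\tilde G_i\ge1$ and
$$G_i=\tilde G_i\big(1+O(\zeta+\sqrt{\delta\log n}/t)\big),\qquad\tfrac12\le G_i\le C\sqrt{\log n}.$$
Since $\sqrt{\delta\log n}/t\le\sqrt{\log n/t}=\zeta/\omega$, in both cases $|G_i^{-1}-\tilde G_i^{-1}|\le C\zeta/\omega$.

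Write $B=S_{HL}$. For a hub $j$,
$$(BB'\mathbf 1)_j=(1+O(\zeta))\,G_H^{-1}\sum_{i\in L}A_{ij}\frac{e_i}{G_i}.$$
Replace $G_i$ by $\tilde G_i$, and apply (A.6) to the bounded function
$$f_i=\mathbf 1\{\delta_0/2\le e_i\le2\delta_0\}\,\frac{\omega e_i}{\delta\tilde G_i}.$$
Because $r\delta/(\omega G_H)\asymp\sqrt\Delta$, all row sums of $BB'$ agree up to $O(\zeta\sqrt\Delta)$. The row sums of $S_{HH}$ are all $(1+O(\zeta))\Delta_1/G_H$.

**Step 3: the eigenvalues.** By Steps 1 and 2,
$$S_{HI}=(G_HG_I)^{-1/2}(\Omega_{HI}+E),\qquad\|E\|=o(\sqrt\Delta),\qquad G_HG_I\asymp\sqrt\Delta.$$
The matrix $\Omega_{HI}$ has rank two. Its nonzero singular values are of order $\sqrt\Delta$ and have ratio $\rho+o(1)$. The Schur test gives
$$\|S_{HJ}\|^2\le Cr\delta/G_H\le C\omega\sqrt\Delta.$$
Thus $\sigma=\|B\|\asymp\Delta^{1/4}$, and the second singular value of $B$ is $(\rho+o(1))\sigma$.

The matrix $S_{LL}$ is supported on $J\times J$ and has norm at most $C\log n=o(\sigma)$. Also, by (A.5),
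$$R_0:=\|S_{HH}\|\asymp\sqrt{\delta t}\le CC_*^{-1/4}\sigma.$$
Fix $0<\beta\le(1-\rho)/10$, and choose $C_*$ so that $R_0\le\beta\sigma$. Compare $S$ with its off-diagonal blocks, whose nonzero eigenvalues are plus and minus the nonzero singular values of $B$. Weyl's inequality gives
$$|\lambda_\pm\mp\sigma|\le\beta\sigma,\qquad|\lambda|\le(\rho+\beta+o(1))\sigma\quad\text{for all other eigenvalues }\lambda.\tag{A.7}$$
This proves part 1.

**Step 4: the eigenvectors on the hubs.** Let $\lambda\in\{\lambda_+,\lambda_-\}$, with eigenvector $\phi$ and hub part $\psi$. The light part is $\phi_L=(\lambda-S_{LL})^{-1}B'\psi$, so $\psi\ne0$. Substituting into the hub equations gives $M_\lambda\psi=\lambda^2\psi$, where
$$M_\lambda=BB'+\lambda S_{HH}+BS_{LL}(\lambda-S_{LL})^{-1}B'$$
is symmetric. The last term involves only $S_{HJ}$. By (A.5), its norm is at most
$$C\sigma^2\,\frac{\omega\log n}{\sigma}\le C\sigma^2\,\frac{\log n}{\sqrt\Delta}\le C\zeta\sigma^2.$$

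Hence $\|M_\lambda-BB'\|\le2\beta\sigma^2$. Every eigenvalue of $M_\lambda$ other than the largest is therefore at most $(\rho^2+3\beta)\sigma^2\le(1-7\beta)\sigma^2$. Since $\lambda^2\ge(1-2\beta)\sigma^2$, the vector $\psi$ spans the top eigenspace.

The spectral radius of a nonnegative matrix lies between its smallest and largest row sums. Step 2 thus yields
$$\|M_\lambda\mathbf 1-(\sigma^2+\lambda R_0)\mathbf 1\|\le C\zeta\sigma^2\sqrt m,\qquad\sigma^2+\lambda R_0\ge(1-2\beta)\sigma^2.$$
It follows that the component of $\mathbf 1$ orthogonal to $\psi$ has norm at most $C\zeta\sqrt m$. The expression (2.1) is unchanged by positive rescaling of $\phi$. We may therefore choose the signs and scales of $\phi_\pm$ so that
$$\|\psi_\pm-\mathbf 1\|^2\le C\zeta^2m.\tag{A.8}$$

**Step 5: the normalized rows.** The formula for $\phi_L$ shows that $\phi_\pm$ has squared norm at most $Cm$ on $I$ and at most $C\omega m$ on $J$.

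On the hubs, the weights $G_i/(\hat d_i+\tau)$ in (2.1) are asymptotically equal and of order $(\delta t)^{-1/2}$. They are at most $C\omega/t$ on $I$ and at most $C\sqrt{\log n}/t$ on $J$. The relative contribution of $L$ to $\nu_\pm^2$ is therefore $O(\omega\sqrt{\log n})=o(1)$. By (A.8), $\nu_+/\nu_-\to1$. Let $z$ be the normalization of $(1/\nu_+,1/\nu_-)$, so that $z\to(1,1)/\sqrt2$.

For a pure node $i$, we have $\lambda_\pm\phi_\pm(i)=(B'\psi_\pm)_i$. Its row of $\check X^*$ is thus the normalization of
$$\big(\bar\psi_+(i)/\nu_+,\ \bar\psi_-(i)/\nu_-\big),\qquad\bar\psi_\pm(i)=\frac{(B'\psi_\pm)_i}{(B'\mathbf 1)_i}.$$
Here $\bar\psi_\pm(i)$ is an average of $\psi_\pm$ over the neighbors of $i$, with weights at most $C/\delta$. Each hub has at most $Cr$ light neighbors. Jensen's inequality, (A.8) and (A.5) give
$$\sum_{i\in I}\|\check X_i^*-z\|^2\le C\,\frac r\delta\,\zeta^2m\le C\zeta^2n=o(m).$$

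Finally, (A.8) shows that all but $o(m)$ hubs have $\psi_-(j)>0$. Since $\lambda_-<0$, the second coordinate of $\check X_j^*$ is negative for these hubs. This proves part 2. ∎

### A.6 Proof of Theorem 6

Put $z_i=\check X_i^*-z$. A partition $(V,V^c)$ has k-means cost $\sum_i\|z_i\|^2-\Psi(V)$, where
$$\Psi(V)=\frac{\|\sum_{i\in V}z_i\|^2}{|V|}+\frac{\|\sum_{i\notin V}z_i\|^2}{|V^c|}.$$
Let $\Psi^*$ be the maximum of $\Psi$. Taking $V$ to be the hubs in part 2 of Lemma 5 gives $\Psi^*\ge m/8$. By Cauchy–Schwarz,
$$\Big(\sum_{i\in I}\|z_i\|\Big)^2\le n\cdot o(m)=o(n\Psi^*).$$

Let $W=\sum_{i\notin I}\|z_i\|$. The vectors $z_i$ with $i\notin I$ in some quadrant of the plane have total length at least $W/4$. Their sum has norm at least $W/(4\sqrt2)$, and there are at most $\kappa n$ of them. Taking them as $V$ gives $W^2\le32\kappa n\Psi^*$.

Let $n_1$ be the size of the smaller cluster in an optimal partition. Then
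$$\Psi^*\le\frac{\big(\sum_i\|z_i\|\big)^2}{n_1}\le\frac{(64\kappa+o(1))\,n\Psi^*}{n_1}.$$
Hence $n_1\le65\kappa n=\epsilon n$ for large $n$. The larger cluster contains at least $(1/2-\epsilon)n$ nodes of each community, so the Hamming error rate is at least $1/2-\epsilon$. ∎
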